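\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Habit formation with a hidden nonlinear factor]{The Long-Run Value of Portfolio-Consumption Choices with Habit Formation and a Hidden, Perfectly Correlated Nonlinear Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study investment and consumption with addictive linear habits and power utility when only prices are observed and the Sharpe ratio is a nonlinear function of a hidden mean-reverting scalar diffusion. When the factor and the stock are perfectly correlated, we determine the long-run certainty equivalent growth rate, and with it the exponential growth of the value function. The rate is the minimum over $0\le\theta\le D$ of a rescaled ground state energy of a one-dimensional Schr\"odinger operator, where $D$ is the R\'enyi dimension of the prior. For risk aversion above one and a prior with bounded density and finite moments, it is the smaller of the full information rates of the market and of its time reversal. For imperfect correlation and the stationary prior, the analogous expression is an upper bound which becomes exact as the correlation tends to $\pm1$. The coefficients have bounded first and second derivatives, and the Sharpe ratio is assumed bounded when risk aversion is below one.
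\end{abstract}

\maketitle

\section{Introduction}

An investor with linear habits draws utility from the excess $c_t-Z_t$ of consumption over a weighted average of past consumption. These preferences were put forward in \cite{Co} to explain the equity premium, and the portfolio problem in complete markets is well understood, see \cite{DZ} and \cite{SS}.

If the expected return is random, there are two standard ways to make the market complete. One is to let the investor observe a factor that is perfectly correlated with the stock, as in Wachter \cite{Wa} and, with habits, Munk \cite{Mu}. The other is to let her observe nothing but prices, as in Yu \cite{Yu}, whose explicit solution rests on the Kalman-Bucy filter. It is natural to ask whether the two agree in the long run. Under perfect correlation the factor is a function of its initial value and the price path, so the two investors differ only in their knowledge of one number. Outside the linear Gaussian model, however, there is in general no finite-dimensional filter, and the value of that number cannot be read off a Riccati equation.

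We answer this question for nonlinear one-factor markets. Let the factor have drift $b$ and unit volatility, let $h$ be the Sharpe ratio and $\rho$ the correlation, and put $f=b-\rho h$. For the utility $x^p/p$ put $\beta=1/(1-p)$ and $q=\beta-1$. We assume that $b$ is mean-reverting, that $b$ and $h$ have two bounded derivatives, and that $h$ is bounded if $p>0$. Our first result is that, for $|\rho|=1$, the certainty equivalent of the investor who observes only prices grows at the rate
\begin{equation}\label{intro}
\min_{0\le\theta\le D}\Big\{-\frac1q\inf\operatorname{spec}\Big(-\frac12\frac{d^2}{dx^2}+\frac\beta2(b^2+b')-\frac q2\big(f^2+(1-2\theta)f'\big)\Big)\Big\}.
\end{equation}
Here $D\in[0,1]$ is the dimension of order $\beta$ of her prior (Definition \ref{dim}), which we assume to exist. No other feature of the prior matters. A point mass has $D=0$ and gives the full information rate, and a Gaussian prior has $D=1$. For $p<0$ and $D=1$, the investor earns the smaller of the rates that a fully informed investor would earn in the market and in its time reversal.

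Second, we show that \eqref{intro} is not an artifact of perfect correlation. With the stationary prior the growth rate exists for every $\rho$, has an explicit upper bound, and converges to \eqref{intro} with $D=1$ as $\rho\to\pm1$.

Third, the formula shows that the Gaussian model is special. There, for $|\rho|=1$ and $p<0$, the loss of growth from not observing the factor does not depend on risk aversion. In a nonlinear market it can be positive near logarithmic utility and exactly zero at high risk aversion, or the other way round.

Martingale methods for partial observations go back to \cite{La}, see also \cite{BDL}. Linear Gaussian models are solved and compared with full information in \cite{Br} and \cite{CHN}. Their well-posedness is studied in \cite{GKW} and their long-run version in \cite{NP}. For nonlinear factors, \cite{Pa} characterizes the value by backward SDEs and \cite{LR} studies the separation of estimation and control. Under full information, the long-run rate is known to solve an eigenvalue problem, see \cite{FS} and \cite{GR}. We know of no earlier formula for the long-run power utility rate under partial observations that covers a general class of nonlinear diffusion factors.

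Several ideas are borrowed. The habit is removed by the transformation of \cite{SS}. The stability of reconstructing a state from observations is the subject of the invertibility theory of time series \cite{SM}, \cite{So}, where it is governed by a Lyapunov exponent. Power utility sees large deviations of this exponent, so our eigenvalues are close to the moment Lyapunov exponents of \cite{Ar}. Lemma \ref{dist} is a bounded distortion estimate on Bowen balls, used in the spirit of \cite{Ko}. The operators at $\theta=0$ and $\theta=1$ involve the partner potentials of \cite{Wi}, and Lemma \ref{block} is a hypermixing argument \cite{CK}.

Section \ref{s2} describes the market and the habit. Section \ref{s3} formulates the control problem, introduces the eigenvalue problem and states the results, which are proved in Section \ref{s4}. Appendix \ref{app} contains examples.

\section{Market Model and Consumption Habit Formation}\label{s2}

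Let $W$ and $B$ be independent Brownian motions under $\PP$, and let $\xi_0$ be independent of them with law $\nu$, the \emph{prior}. The bond price is $1$. The stock $S$ and the factor $\xi$ satisfy
\begin{equation}\label{model}
\frac{dS_t}{S_t}=\sigma_S\,dY_t,\qquad dY_t=h(\xi_t)dt+dW_t,\qquad d\xi_t=b(\xi_t)dt+\rho\,dW_t+\sqrt{1-\rho^2}\,dB_t,
\end{equation}
with $Y_0=0$, $\sigma_S>0$ and $\rho\in[-1,1]$. We write $\E_x$ for the expectation given $\xi_0=x$.

\begin{assumption}\label{A1}
The functions $b$ and $h$ are $C^2$ with bounded first and second derivatives, and $xb(x)\le k_1-k_0x^2$ for some $k_0,k_1>0$.
\end{assumption}

The law of $\xi$ does not depend on $\rho$. The factor is reversible with respect to the probability $\nu_*$ whose density is proportional to $\exp(2\int_0^xb)$.

The investor holds the amount $\pi_t$ in the stock and consumes at the rate $c_t$. Her wealth and habit follow
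\[
dX_t=\sigma_S\pi_t\,dY_t-c_t\,dt,\qquad dZ_t=(\delta c_t-\alpha Z_t)dt,
\]
with constants $\alpha>\delta\ge0$ and initial values $x_0$ and $z_0\ge0$. Habits are addictive, which means that $c_t\ge Z_t$. We assume $x_0>z_0/(\alpha-\delta)$, so that the initial habit can be sustained over every horizon.

\section{Utility Maximization under Partial Observations}\label{s3}

\subsection{Reduction to a Moment of the Likelihood Ratio}
A pair $(\pi,c)$ is admissible on $[0,T]$ if it is progressively measurable for the augmented filtration $\mathcal F^S=\mathcal F^Y$, satisfies $\int_0^T(\pi_t^2+c_t)dt<\infty$, and keeps $c\ge Z$ and $X\ge0$. For a discount rate $\kappa\in\R$, the value is
\[
v_T=\sup_{(\pi,c)}\E\Big[\int_0^Te^{-\kappa t}\frac{(c_t-Z_t)^p}{p}dt+e^{-\kappa T}\frac{X_T^p}{p}\Big].
\]

\begin{assumption}\label{A2}
Either $p<0$, or $0<p<1$ and $h$ is bounded.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force throughout. Set
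\[
\beta=\frac1{1-p},\qquad q=\beta-1=\beta p,\qquad f=b-\rho h,\qquad L_t=\exp\Big(\int_0^th(\xi_s)dY_s-\frac12\int_0^th(\xi_s)^2ds\Big).
\]
Since $b$ and $h$ have linear growth, $d\Q/d\PP=1/L_T$ defines a probability on each finite horizon. Under $\Q$, the processes $Y$ and $B$ are independent Brownian motions, independent of $\xi_0$, and
\begin{equation}\label{Qdyn}
d\xi_t=f(\xi_t)dt+\rho\,dY_t+\sqrt{1-\rho^2}\,dB_t.
\end{equation}
The density of $\PP$ with respect to $\Q$ on $\mathcal F_t^Y$ is $\hat L_t=\E^\Q[L_t\mid\mathcal F^Y_t]$. Define
\[
A_t=\E^\Q[\hat L_t^\beta]=\E[\hat L_t^q],\qquad R_T=\frac1{qT}\log A_T.
\]
We have $0<A_t\le1$ if $p<0$, and $1\le A_t\le\exp(q\beta\|h\|_\infty^2t/2)$ if $p>0$. By H\"older's inequality,
\begin{equation}\label{CE}
e^{TR_T}=\max\big\{(\E X^p)^{1/p}:\ X>0\text{ is }\mathcal F^Y_T\text{-measurable},\ \E^\Q X=1\big\},
\end{equation}
with the maximum attained at $\hat L_T^\beta/A_T$. Thus $R_T$ is the optimal certainty equivalent growth rate of wealth.

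The next statement is a known consequence of \cite{La} and \cite{SS}. Let
\[
m(t)=\int_t^Te^{-(\alpha-\delta)(s-t)}ds,\qquad\zeta(t)=1+\delta m(t),\qquad y_0=x_0-m(0)z_0.
\]

\begin{proposition}\label{red}
The value is $v_T=y_0^pN_T^{1-p}/p$, where
\[
N_T=\int_0^Te^{-\beta\kappa t}\zeta(t)^{-q}A_t\,dt+e^{-\beta\kappa T}A_T.
\]
The optimal consumption and terminal wealth are given by
\[
c_t^*-Z_t^*=\frac{y_0}{N_T}\Big(\frac{e^{-\kappa t}\hat L_t}{\zeta(t)}\Big)^\beta,\qquad X_T^*=\frac{y_0}{N_T}\big(e^{-\kappa T}\hat L_T\big)^\beta.
\]
\end{proposition}

\begin{proof}
We have $d(X-mZ)=\sigma_S\pi\,dY-\zeta(c-Z)dt$. For an admissible pair, $\int\sigma_S\pi\,dY\ge-x_0$ is a $\Q$-supermartingale, so
\[
\E^\Q\Big[\int_0^T\zeta(t)(c_t-Z_t)dt+X_T\Big]\le y_0.
\]
The stated plan satisfies this with equality. It also maximizes the Lagrangian pointwise, with multiplier $(N_T/y_0)^{1-p}$, and its utility is $y_0^pN_T^{1-p}/p$. Martingale representation under $\Q$ gives a portfolio for which $X^*_t-m(t)Z^*_t$ is the conditional cost of the remaining plan. This cost is positive, so the plan is admissible.
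\end{proof}

\subsection{The Auxiliary Eigenvalue Problem}
Let $K$ be a primitive of $b+q\rho h$. For $\theta\in[0,1]$ define
\[
U_\theta=\frac12\big(K'^2+K''\big)-\frac{q\beta}2h^2+q\theta f'.
\]
When $|\rho|=1$ this simplifies to
\begin{equation}\label{U}
U_\theta=\frac\beta2(b^2+b')-\frac q2\big(f^2+(1-2\theta)f'\big).
\end{equation}
In all cases $C^{-1}x^2-C\le U_\theta(x)\le C(1+x^2)$. For $p<0$ the lower bound holds because $(b+q\rho h)^2-q\beta h^2$ is a positive definite form in $(b,h)$. For $p>0$ it holds because $h$ is bounded.

We use the following standard facts \cite[Chapters XII and XIII]{RS}. The operator $-\frac12\partial_x^2+U_\theta$ on $L^2(\R)$ has compact resolvent. Its lowest eigenvalue $E_\theta$ is simple, and the normalized eigenfunction $\psi_\theta>0$ decays faster than any exponential. Both $E_\theta$ and $\psi_\theta\in L^2$ depend continuously on $(q,\rho,\theta)$ wherever the two-sided bound on $U_\theta$ holds. The map $\theta\mapsto E_\theta$ is concave and smooth, with derivative $q\int f'\psi_\theta^2$. We define
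\begin{equation}\label{g}
g(\theta)=-\frac{E_\theta}{q},\qquad\text{so that}\qquad g'(\theta)=-\int_\R f'\psi_\theta^2\,dx.
\end{equation}

It remains to specify how the prior enters. Write $\nu_r(x)=\nu([x-r,x+r])$ and $\Psi_n(x)=(1+x^2)^n$.

\begin{definition}\label{dim}
The prior $\nu$ has \emph{dimension} $D\in[0,1]$ (of order $\beta$) if all its moments are finite and, for some compact interval $I$ and every $n\ge0$,
\[
\int_I\nu_r^q\,d\nu=r^{qD+o(1)}\qquad\text{and}\qquad\int_\R\Psi_n\nu_r^q\,d\nu=r^{qD+o(1)}\qquad\text{as }r\downarrow0.
\]
\end{definition}

For compactly supported $\nu$ this is the usual generalized, or R\'enyi, dimension \cite{HP}. A point mass has $D=0$, and the Cantor distribution has $D=\log2/\log3$. Every prior with a bounded density and finite moments has $D=1$, see Appendix \ref{app}. This includes $\nu_*$ and the nondegenerate Gaussian laws.

\subsection{The Main Results}

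\begin{theorem}[The Growth Rate]\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, let $|\rho|=1$, and let the prior have dimension $D$. Then
\[
\lim_{T\to\infty}R_T=\min_{0\le\theta\le D}g(\theta).
\]
\end{theorem}

When $|\rho|=1$, an investor who is told $\xi_0$ recovers the whole path of $\xi$ from \eqref{Qdyn}. Her prior is a point mass, so $g(0)$ is the full information rate for every initial value.

\begin{theorem}[Imperfect Correlation]\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\nu=\nu_*$. Write $g_\rho$ for the function \eqref{g}. For every $\rho\in[-1,1]$ the limit $\hat g(\rho)=\lim_{T\to\infty}R_T$ exists, and
\[
\hat g(\rho)\le\min_{0\le\theta\le1}g_\rho(\theta).
\]
At $\rho=\pm1$, equality holds and $\hat g$ is continuous.
\end{theorem}

We do not obtain the exact rate for a fixed $|\rho|<1$. The following corollary carries the two theorems over to the problem with habits.

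\begin{corollary}\label{C1}
In the setting of either theorem, let $\hat g=\lim R_T$. Then
\[
\lim_{T\to\infty}\frac1T\log|v_T|=(p\hat g-\kappa)^+.
\]
If $\kappa>p\hat g$, then $v_T$ is bounded and $c_0^*-z_0$ is bounded away from zero as $T\to\infty$. If $\kappa<p\hat g$, then $c_0^*-z_0$ tends to zero at the exponential rate $\beta(p\hat g-\kappa)$.
\end{corollary}

Next, let $|\rho|=1$ and $h^\dagger=2\rho b-h$. The market $(b,h^\dagger)$ is the time reversal of $(b,h)$. Indeed, $\rho Y_t=\xi_t-\xi_0-\int_0^tf(\xi_s)ds$, and the stationary factor is reversible. Hence $(\xi_{T-t},Y_{T-t}-Y_T)$ satisfies the same relation with $f$ replaced by $-f=b-\rho h^\dagger$.

\begin{corollary}\label{C2}
Let $|\rho|=1$ and $p<0$, and let the prior have dimension $1$. Then $\lim R_T=\min\{g(0),g(1)\}$ is the smaller of the full information rates of the markets $(b,h)$ and $(b,h^\dagger)$. Moreover, the loss $\Delta(p)=g(0)-\lim R_T$ has the following properties, where $\ell_*=\int f'd\nu_*$.
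\begin{itemize}
\item[(1)] As $p\uparrow0$, $\Delta(p)\to\ell_*^+$. If $\ell_*<0$, then $\Delta(p)=0$ for all $p<0$ close to $0$.
\item[(2)] If $\limsup_{|x|\to\infty}f(x)/x<0$, in particular if $h$ is bounded, then $\Delta(p)=0$ for all sufficiently negative $p$.
\item[(3)] If $\liminf_{|x|\to\infty}f(x)/x>0$, then $\Delta(p)$ has a strictly positive limit as $p\to-\infty$.
\end{itemize}
\end{corollary}

So an average of $f'$ decides whether the factor is worth observing near logarithmic utility, while the direction of $f$ at infinity decides it at high risk aversion. The two criteria coincide in the Gaussian model. Appendix \ref{app} shows that they can disagree in both directions.

\section{Proof of the Main Results}\label{s4}

Below, $C$ denotes a positive constant that may change from line to line. It never depends on time, on the initial point or on the path of $Y$.

\subsection{Feynman-Kac Estimates}
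Here $\rho$ is arbitrary. Set
\[
J_t=\exp\Big(\int_0^tf'(\xi_s)ds\Big),\qquad\Lambda_t^\theta=L_t^qJ_t^{-q\theta},\qquad\phi_\theta=e^{-K}\psi_\theta.
\]
Let $\omega$ be Lebesgue measure on $[0,T]$ plus unit masses at $0$ and $T$, and let
\[
\mathcal W=\int\Psi_2(\xi_t)\,\omega(dt)\ge1.
\]
Let $\tilde\PP_x$ be the law of the diffusion with generator $\frac12\partial_x^2+(\psi_\theta'/\psi_\theta)\partial_x$ started at $x$. Its scale density is $\psi_\theta^{-2}$, so it is positive recurrent with invariant density $\psi_\theta^2$.

\begin{lemma}\label{FK}
Fix $\theta\in[0,1]$.
\begin{itemize}
\item[(a)] For every large $n$, $\E_x[\Lambda_T^\theta\Psi_n(\xi_T)]\le C(1+T)e^{-E_\theta T}\Psi_n(x)$.
\item[(b)] For every nonnegative functional $F$ of $(\xi_t)_{t\le T}$,
\[
\E_x[\Lambda_T^\theta F]=e^{-E_\theta T}\,\tilde\E_x\big[F\,\phi_\theta(x)/\phi_\theta(\xi_T)\big].
\]
\item[(c)] Let $\ell=\int f'\psi_\theta^2$. As $T\to\infty$, uniformly for $x$ in compact sets, $\xi_T$ is tight under $\tilde\PP_x$, and $T^{-1}\sup_{t\le T}|\log J_t-\ell t|$ and $T^{-1}\log\mathcal W$ tend to $0$ in $\tilde\PP_x$-probability.
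\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $\theta$. By It\^o's formula, $\Lambda_tu(\xi_t)$ has drift $\Lambda_t\mathcal Au(\xi_t)$ under $\PP$, where
\[
\mathcal A=\frac12\partial_x^2+(b+q\rho h)\partial_x+\frac{q\beta}2h^2-q\theta f'=e^{-K}\Big(\frac12\partial_x^2-U\Big)e^K.
\]
In particular $(\mathcal A+E)\phi=0$.

(a) The terms of $\mathcal A\Psi_n/\Psi_n$ that contain $h$, other than through the bounded function $f'$, are
\[
\frac{2nq\rho\,xh}{1+x^2}+\frac{q\beta}2h^2.
\]
If $q<0$, their sum is at most $Cn^2/(1+x^2)$. If $q>0$, then $h$ is bounded. In both cases $\limsup_{|x|\to\infty}\mathcal A\Psi_n/\Psi_n\le-2nk_0+C$, with $C$ independent of $n$. For large $n$ there is therefore $x_1$ such that $(\mathcal A+E)\Psi_n\le0$ and $U>E$ on $\{|x|\ge x_1\}$. It follows that $(\mathcal A+E)\Psi_n\le C_1\phi$ on $\R$ for some $C_1>0$.

Choose $C_2>0$ such that $u=\psi-C_2e^K\Psi_n\le0$ on $[-x_1,x_1]$. Outside this interval $\frac12u''\ge(U-E)u$, so $u$ has no positive maximum there. Since $\psi$ vanishes at infinity, $u\le0$ everywhere, that is, $\phi\le C_2\Psi_n$. Finally,
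\[
e^{Et}\Lambda_t\big(\Psi_n(\xi_t)+C_1(T-t)\phi(\xi_t)\big),\qquad0\le t\le T,
\]
is a nonnegative local supermartingale, which gives (a).

(b) The process $e^{Et}\Lambda_t\phi(\xi_t)/\phi(x)$ is a positive local martingale. The associated Girsanov transformation changes the drift of $\xi$ into $b+q\rho h+\phi'/\phi=\psi'/\psi$. Neither diffusion explodes, so (b) follows by localization.

(c) For $x=0$ this follows from the ergodic theorem and convergence to equilibrium, since $\psi^2$ has finite moments. The hitting time of $0$, and the maximum of $|\xi|$ before it, are tight uniformly for $x$ in a compact set. The strong Markov property then gives the general case.
\end{proof}

\subsection{The Case $|\rho|=1$}
Changing the signs of $Y$, $W$ and $h$ if necessary, we take $\rho=1$. For a continuous path $Y$ let
\[
\varphi_t(x)=x+\int_0^tf(\varphi_s(x))ds+Y_t,\qquad J_t(x)=\varphi_t'(x)=\exp\Big(\int_0^tf'(\varphi_s(x))ds\Big).
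\]
Then $\xi_t=\varphi_t(\xi_0)$ and $J_t=J_t(\xi_0)$. Let $H'=h$ and $V=\frac12(b^2-f^2+h')$. It\^o's formula for $H(\xi_t)$ shows that $L_T=L_T(\xi_0)$, where
\begin{equation}\label{path}
\log L_T(x)=H(\varphi_T(x))-H(x)-\int_0^TV(\varphi_t(x))dt.
\end{equation}
As $\xi_0$ and $Y$ are independent under $\Q$, we have $\hat L_T=\int L_T(x)\nu(dx)$.

The main step is to find a coordinate in which $\log L_T$ is Lipschitz, uniformly in $T$ and $Y$. Put $\Gamma(y)=y+y^3$ and
\[
G(x)=\int\Gamma(\varphi_t(x))\,\omega(dt),\qquad w(x)=1+|G(x)|.
\]
Each $\varphi_t$ is increasing, and
\begin{equation}\label{Gp}
G'(x)=\int\Gamma'(\varphi_t(x))J_t(x)\,\omega(dt)\ge1+J_T(x)+\int_0^TJ_t(x)dt.
\end{equation}

\begin{lemma}\label{dist}
There are $\eta\in(0,1]$ and $C$, depending only on $b$ and $h$, with the following property. Let $r(x)=\eta/G'(x)$ and $M(x)=\nu_{r(x)}(x)$. Then, for every $T$, every path $Y$ and every $x$,
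\begin{equation}\label{two}
\hat L_T\ge C^{-1}L_T(x)M(x)\qquad\text{and}\qquad\int\frac{d\nu}{Mw^2}\le C.
\end{equation}
\end{lemma}

\begin{proof}
Since $|h|+|V'|\le C\Gamma'$, differentiating \eqref{path} gives $|(\log L_T)'|\le CG'$. By \eqref{Gp},
\[
J_t\le1+\|f'\|_\infty\int_0^TJ_s\,ds\le CG',\qquad|(\log J_t)'|\le\|f''\|_\infty\int_0^TJ_s\,ds\le CG'.
\]
Together with $|\Gamma''|\le2\Gamma'$, this gives
\[
|G''|\le\int\Gamma'(\varphi_t)J_t\big(2J_t+|(\log J_t)'|\big)\omega(dt)\le CG'^2.
\]
So $1/G'$ is Lipschitz, and we choose $\eta$ such that $|r'|\le\frac12$.

On the interval $[x-r(x),x+r(x)]$, the function $G'$ then lies between $\frac23G'(x)$ and $2G'(x)$. Hence $\log L_T$ differs from $\log L_T(x)$ by at most $C$ there. This proves the first inequality.

The image of this interval under $G$ contains all points within $\frac23\eta$ of $G(x)$. For $i\in\mathbb Z$ let $I_i=G^{-1}([i\eta/2,(i+1)\eta/2))$. If $x\in I_i$, then $I_i\subset[x-r(x),x+r(x)]$, so $M(x)\ge\nu(I_i)$. Thus $\int_{I_i}M^{-1}d\nu\le1$. Since $w^{-2}\le C/(1+i^2)$ on $I_i$, summing over $i$ proves the second inequality.
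\end{proof}

Inside $\PP$-expectations, $G'$, $r$, $M$ and $w$ are evaluated at $\xi_0$. They are then functionals of the path of $\xi$ alone, and
\begin{equation}\label{Gb}
w\le C\mathcal W,\qquad\max(1,J_T)\le G'\le C\mathcal W\max_{t\le T}J_t\le C\mathcal We^{\|f'\|_\infty T}.
\end{equation}
The next lemma removes the filter from the problem.

\begin{lemma}\label{sand}
For every prior and every $T$,
\[
C^{-1}\E\big[L_T^qM^qw^{-2|q|}\big]\le A_T\le C\,\E\big[L_T^qM^qw^{2|q|}\big].
\]
\end{lemma}

\begin{proof}
Apply the first inequality in \eqref{two} at $x=\xi_0$ in $A_T=\E[\hat L_T^q]$. As $w\ge1$, this gives the lower bound when $q>0$ and the upper bound when $q<0$.

For the other two bounds, the measure $d\mu=M^{-1}w^{-2}d\nu$ has mass at most $C$, and $\hat L_T=\int L_TMw^2d\mu$. If $\beta>1$, H\"older's inequality gives
\[
\hat L_T^\beta\le C\int(L_TMw^2)^\beta d\mu=C\int L_T\,(L_TMw^2)^qd\nu.
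\]
If $\beta<1$, it gives the opposite inequality with $C^{-1}$ in place of $C$. The $\Q$-expectation of the last integral is $\E[(L_TMw^2)^q]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\theta_*$ minimize $g$ on $[0,D]$, and put $g_*=g(\theta_*)$. We show that $T^{-1}\log A_T\to qg_*$. Fix $\varepsilon\in(0,1)$. The constants $C$ may depend on $\varepsilon$, but $C'$ does not.

\smallskip
\emph{Step 1: upper bound for $A_T$.} Let $r_j=\eta2^{-j}$ and
\[
\chi(x)=\sum_{j\ge0}r_j^{-qD+\varepsilon}\nu_{r_j}(x)^q.
\]
By Definition \ref{dim}, $\int\Psi_n\chi\,d\nu<\infty$ for all $n$. Since $\nu_r$ is monotone in $r$, we have $\nu_r^q\le C\chi\,r^{qD-\varepsilon}$ for all $r\le\eta$. Hence $M^q\le C\chi(\xi_0)(G')^{-qD+\varepsilon}$. By Lemma \ref{sand} and \eqref{Gb},
\begin{equation}\label{up}
A_T\le Ce^{C'\varepsilon T}\,\E\big[\chi(\xi_0)L_T^q(G')^{-qD}\mathcal W^{2|q|+1}\big].
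\end{equation}

For every integer $l\ge1$, Jensen's inequality gives $\mathcal W^l\le(T+2)^{l-1}\int\Psi_{2l}(\xi_t)\omega(dt)$. Fix $s\in[0,T]$ and $\theta\in[0,1]$. For each $t$, split $[0,T]$ at $s$ and $t$, and apply the Markov property and Lemma \ref{FK}(a) on each piece, with parameter $\theta$ before $s$ and parameter $0$ after $s$. For $n$ large we obtain
\begin{equation}\label{switch}
\E_x\big[L_T^qJ_s^{-q\theta}\mathcal W^l\big]\le C(1+T)^{l+3}\,\Psi_n(x)\exp\big\{q\big(sg(\theta)+(T-s)g(0)\big)\big\}.
\end{equation}

If $0<p<1$, then $(G')^{-qD}\le(G')^{-q\theta_*}\le J_T^{-q\theta_*}$. We use \eqref{switch} with $s=T$ and $\theta=\theta_*$, and its exponent equals $qg_*T$.

If $p<0$, then $0\le-qD\le1$, and \eqref{Gb} together with the boundedness of $f'$ gives
\[
(G')^{-qD}\le C\mathcal W\sum_{s=0}^{\lfloor T\rfloor}J_s^{-qD}.
\]
We use \eqref{switch} with $\theta=D$ for each term. Its exponent is at most $qg_*T$, because $q<0$ and $g(0),g(D)\ge g_*$.

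In both cases \eqref{up} yields $\limsup T^{-1}\log A_T\le qg_*+C'\varepsilon$.

\smallskip
\emph{Step 2: lower bound for $A_T$.} We use Lemma \ref{FK} with $\theta=\theta_*$. By \eqref{g}, $g'(\theta_*)=-\ell$. So $\ell>0$ forces $\theta_*=D$, and $\ell<0$ forces $\theta_*=0$. In every case
\begin{equation}\label{KKT}
\theta_*\ell=D\ell^+.
\end{equation}
Let $I$ be the interval in Definition \ref{dim}, and consider the event
\[
\Omega_T=\big\{|\log J_T-\ell T|\le\varepsilon T,\ \ |\log G'-\ell^+T|\le\varepsilon T,\ \ w\le e^{\varepsilon T},\ \ |\xi_T|\le x_2\big\}.
\]
By Lemma \ref{FK}(c) and \eqref{Gb}, we can fix $x_2$ so that $\tilde\PP_x(\Omega_T)\ge\frac12$ for all $x\in I$ and all large $T$. On $\Omega_T$ we have $M^q\ge\nu_{\bar r}(\xi_0)^q$, with the deterministic radius
\[
\bar r=\eta e^{-(\ell^++\varepsilon)T}\quad\text{if }q>0,\qquad\bar r=\eta\min\{1,e^{-(\ell^+-\varepsilon)T}\}\quad\text{if }q<0.
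\]
Definition \ref{dim} gives
\[
\int_I\nu_{\bar r}^q\,d\nu\ge C^{-1}\bar r^{\,qD+\varepsilon}\ge C^{-1}e^{-(qD\ell^++C'\varepsilon)T}.
\]
Write $L_T^q=\Lambda_T^{\theta_*}J_T^{q\theta_*}$, restrict the lower bound of Lemma \ref{sand} to $\Omega_T\cap\{\xi_0\in I\}$, and apply Lemma \ref{FK}(b). On this set the ratio $\phi_{\theta_*}(\xi_0)/\phi_{\theta_*}(\xi_T)$ is bounded below. Therefore
\[
A_T\ge C^{-1}\exp\big\{T\big(qg_*+q\theta_*\ell-qD\ell^+-C'\varepsilon\big)\big\}.
\]
The two middle terms cancel by \eqref{KKT}. Letting $\varepsilon\downarrow0$ in both steps completes the proof.
\end{proof}

\subsection{The Case of General $\rho$}
Now $\nu=\nu_*$, and we write $R_T(p,\rho)$ when the parameters matter. The next lemma measures the performance of an investor who repeats a finite horizon strategy.

\begin{lemma}\label{block}
Let $s>1$ if $p<0$, and $0<s<1$ if $p>0$. There is $\tau>0$, depending only on $b$ and $s$, such that for all $\rho$ and all $T_0>0$,
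\[
\liminf_{T\to\infty}R_T(p,\rho)\ge\frac{T_0}{T_0+\tau}R_{T_0}(sp,\rho).
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the density of $\nu_*$ and $a$ its median. By \cite{BG}, $\nu_*$ satisfies a logarithmic Sobolev inequality if
\[
\nu_*([x,\infty))\cdot\log\frac1{\nu_*([x,\infty))}\cdot\int_a^x\frac{dy}{\varrho(y)}
\]
is bounded for $x>a$, and the analogous bound holds on the left. For large $x$, Assumption \ref{A1} bounds the three factors by $C\varrho(x)/x$, $Cx^2$ and $C/(x\varrho(x))$. The left side is the same, so the criterion holds.

The semigroup $P_t$ of $\xi$ is therefore hypercontractive and reverse hypercontractive \cite[Section 5.2]{BGL}. Write $\|u\|_s=(\int u^sd\nu_*)^{1/s}$, and likewise for random variables. If $1<s_1<s_2<\infty$, there is $\tau$ with $\|P_\tau u\|_{s_2}\le\|u\|_{s_1}$ for all $u>0$. If $-\infty<s_2<0<s_1<1$, there is $\tau$ for which the opposite inequality holds.

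Let $\Xi=\Xi(Y)$ be the maximizer in \eqref{CE} for the horizon $T_0$ and the exponent $sp$. Then $\|\Xi^p\|_s=\exp\{pT_0R_{T_0}(sp,\rho)\}$. Define
\[
\mathcal Ku(x)=\E_x[\Xi^p\,u(\xi_{T_0})],\qquad\frac1{s_1}=\frac1s+\frac1{s_2}.
\]
If $p<0$, choose $s_2$ so large that $s_1>1$. Hypercontractivity, Jensen's inequality and H\"older's inequality give
\begin{equation}\label{hyp}
\|P_\tau\mathcal Ku\|_{s_2}\le\|\mathcal Ku\|_{s_1}\le\|\Xi^pu(\xi_{T_0})\|_{s_1}\le\|\Xi^p\|_s\|u\|_{s_2}.
\end{equation}
If $p>0$, choose $s_2$ so negative that $0<s_1<1$. Then all three inequalities in \eqref{hyp} are reversed.

Place $n=\lfloor T/(T_0+\tau)\rfloor$ intervals of length $T_0$ in $[0,T]$, each preceded by a gap of length $\tau$. Let $X$ be the product of the values of $\Xi$ on the increments of $Y$ over these intervals. Then $\E^\Q X=1$, and the Markov property gives $\E X^p=\int(P_\tau\mathcal K)^n1\,d\nu_*$. Iterating \eqref{hyp}, we get $\E X^p\le\|\Xi^p\|_s^n$ if $p<0$, and $\E X^p\ge\|\Xi^p\|_s^n$ if $p>0$. In both cases \eqref{CE} gives $TR_T(p,\rho)\ge nT_0R_{T_0}(sp,\rho)$.
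\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Existence of the limit.} We have $R_T\ge0$. If $p<0$, Jensen's inequality gives
\[
R_T\le T^{-1}\E\log\hat L_T\le T^{-1}\E\log L_T=\frac12\int h^2d\nu_*.
\]
If $p>0$, then $R_T\le\beta\|h\|_\infty^2/2$. The functions $\beta\mapsto T^{-1}\log A_T=qR_T$ are thus convex and locally bounded, uniformly in $T$. Hence the functions $R_T(\cdot,\rho)$ are equicontinuous near $p$. In Lemma \ref{block}, take the upper limit as $T_0\to\infty$ and then let $s\to1$. This gives $\liminf R_T\ge\limsup R_T$.

\smallskip
\emph{The upper bound.} Let $\varphi_t$ be the flow of \eqref{Qdyn}, which now depends on $(Y,B)$. We still have $J_T=\varphi_T'(\xi_0)$. Put $F=J_T/(1+\xi_T^2)$. The density $\varrho$ is bounded, so
\[
\E^\Q[F\mid Y,B]=\int\frac{\varphi_T'(x)}{1+\varphi_T(x)^2}\varrho(x)dx\le C.
\]
Hence $\E^\Q[F^\theta\mid Y]\le C$ for $\theta\in[0,1]$. Apply H\"older's inequality to $\hat L_T=\E^\Q[(L_TF^{-\theta})F^\theta\mid Y]$, with weight $F^\theta$, as in Lemma \ref{sand}. This gives
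\[
A_T\le C\,\E\big[\Lambda_T^\theta(1+\xi_T^2)^{q\theta}\big]\quad\text{if }q>0,\qquad A_T\ge C^{-1}\E\big[\Lambda_T^\theta(1+\xi_T^2)^{q\theta}\big]\quad\text{if }q<0.
\]
In the first case, Lemma \ref{FK}(a) gives $A_T\le C(1+T)e^{-E_\theta T}$. In the second case, restrict $\xi_0$ and $\xi_T$ to compact sets and use Lemma \ref{FK}(b) and (c) to get $A_T\ge C^{-1}e^{-E_\theta T}$ for large $T$. Either way $\hat g(\rho)\le g_\rho(\theta)$. Equality of $\hat g(\pm1)$ with the minimum is Theorem \ref{T1}, since $\nu_*$ has dimension $1$.

\smallskip
\emph{Continuity.} By symmetry it suffices to treat $\rho\to1$. The upper bound and the continuity of $g_\rho(\theta)$ give $\limsup_{\rho\to1}\hat g(\rho)\le\hat g(1)$.

For the converse, realize all the models under $\Q$ with the same $(\xi_0,Y,B)$. As $\rho\to1$, the solution of \eqref{Qdyn} converges uniformly on $[0,T_0]$, so $L_{T_0}$ converges in probability. Its mean is always $1$, so $L_{T_0}$, and hence $\hat L_{T_0}$, converges in $L^1(\Q)$. Moments of order below $1$ then converge, and for orders above $1$ we use Fatou's lemma. In both cases $\liminf_{\rho\to1}R_{T_0}(sp,\rho)\ge R_{T_0}(sp,1)$. By Lemma \ref{block},
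\[
\liminf_{\rho\to1}\hat g(\rho)\ge\frac{T_0}{T_0+\tau}R_{T_0}(sp,1).
\]
As $T_0\to\infty$ and then $s\to1$, the right side tends to $\hat g(1)$.
\end{proof}

\subsection{Proof of the Corollaries}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $e^{-\beta\kappa t}A_t=\exp\{t(\beta(p\hat g-\kappa)+o(1))\}$ as $t\to\infty$. The quantities $\zeta$ and $y_0$ are bounded above and away from zero, uniformly in $T$. Hence $T^{-1}\log N_T\to\beta(p\hat g-\kappa)^+$, and $N_T$ is bounded if $\kappa>p\hat g$. Proposition \ref{red} now gives all the claims, since $c_0^*-z_0=y_0\zeta(0)^{-\beta}/N_T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
For $p<0$ the function $g=E_\theta/|q|$ is concave, so its minimum on $[0,1]$ is attained at an endpoint. By \eqref{U}, replacing $f$ by $-f$ exchanges $U_0$ and $U_1$. Thus $g(1)$ is the full information rate of $(b,h^\dagger)$, and $\Delta(p)=(g(0)-g(1))^+$.

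At $q=0$, $\psi_\theta^2$ is the density of $\nu_*$ for every $\theta$. By \eqref{g}, $g'(\theta)\to-\ell_*$ uniformly on $[0,1]$ as $p\uparrow0$. This proves (1).

As $p\to-\infty$ we have $q\to-1$ and $\beta\to0$. In cases (2) and (3) the limiting potentials $\frac12(f^2+(1-2\theta)f')$ still grow quadratically, so $E_0$ and $E_1$ converge to the lowest eigenvalues of the forms
\[
\frac12\int(u'-fu)^2dx\qquad\text{and}\qquad\frac12\int(u'+fu)^2dx.
\]
These eigenvalues are nonnegative. The first is zero exactly when $\exp(\int_0^xf)\in L^2$, and the second exactly when $\exp(-\int_0^xf)\in L^2$. In case (2) only the first is zero, so $g(0)<g(1)$ for sufficiently negative $p$. In case (3) only the second is zero, so $g(0)-g(1)$ has a positive limit.
\end{proof}

\appendix
\section{Explicit Examples}\label{app}

\subsection{Priors with a Density}
Let $\nu$ have a bounded density and finite moments, and let $r\le1$. Then $\nu_r\le Cr$. This gives the upper estimates in Definition \ref{dim} with $D=1$ when $q>0$, and the lower estimates when $q<0$.

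For the remaining ones, divide $I=[j,j+1]$ into $\lceil1/r\rceil$ equal intervals $I_i$. On $I_i$ we have $\nu_r\ge\nu(I_i)$. If $q>0$, convexity gives
\[
\int_I\nu_r^q\,d\nu\ge\sum_i\nu(I_i)^\beta\ge C^{-1}r^q\nu(I)^\beta,
\]
and we choose $j$ with $\nu(I)>0$. If $q<0$, concavity gives $\int_I\nu_r^q\,d\nu\le Cr^q\nu(I)^\beta$. Since $\sum_j\Psi_n(j)\nu([j,j+1])^\beta<\infty$, we conclude that $D=1$.

\subsection{The Gaussian Model}
Let the expected return $\mu_t$ be an Ornstein-Uhlenbeck process with mean $\bar\mu$, speed $\lambda>0$ and volatility $\sigma_\mu>0$, as in \cite{Yu}, and let $p<0$. With $\xi=(\mu-\bar\mu)/\sigma_\mu$ we have
\[
b(x)=-\lambda x,\qquad h(x)=\frac{\bar\mu+\sigma_\mu x}{\sigma_S},\qquad f'=-\lambda-\frac{\rho\sigma_\mu}{\sigma_S}.
\]
Since $f'$ is constant, $g(\theta)=g(0)-\theta f'$. No growth is lost for $\rho=1$. For $\rho=-1$ the loss is
\[
D\Big(\frac{\sigma_\mu}{\sigma_S}-\lambda\Big)^+,
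\]
whatever the value of $p<0$. For $D=1$ this equals $\theta^*/(2\sigma_S^2)$, where $\theta^*$ is the steady state variance of the Kalman-Bucy filter in \cite{Yu}.

\subsection{Two Nonlinear Markets}
Let $\rho=1$, $b(x)=-x$ and $D=1$, and choose $k$ with $k\int\cosh^{-2}d\nu_*>1$.

For $h(x)=-k\tanh x$ we have $f(x)=-x+k\tanh x$ and $\ell_*>0$. By Corollary \ref{C2}, not observing the factor lowers the growth rate for $p<0$ near $0$, but not for sufficiently negative $p$.

The time reversal of this market has $h(x)=-2x+k\tanh x$, so $f(x)=x-k\tanh x$ and $\ell_*<0$. Here no growth is lost for $p<0$ near $0$, while the loss stays bounded away from zero as $p\to-\infty$.

\end{document}
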